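\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}

\title{A Feasible Distributed SQO Method with the Optimal Trade-off between Convergence Order and Communication for Two-block Linearly Constrained Smooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth, possibly nonconvex two-block problems whose blocks are tied by $m$ linear equalities and inequalities. Jian, Chen, Tang and Yin proved superlinear and quadratic rates for a distributed sequential quadratic optimization (SQO) method. Their result excludes equality constraints, and their method may fall back on the undecomposed subproblem. We give a feasible method that needs neither restriction. Its rates hold under the ordinary second-order sufficient condition, without a constraint qualification or strict complementarity. We then determine how much communication such rates cost. For any prescribed $\rho\in(1,2]$, the method converges with R-order $\rho$ and sends $O(m+(\rho-1)m^2)$ bits per bit of accuracy. An entropy argument shows that this is optimal up to a constant factor among all methods with a bounded number of messages per iteration, whatever the local computations and encodings. In particular, quadratic convergence needs the equivalent of $\Theta(m^2)$ numbers per iteration, and with $\Theta(m)$ numbers the best possible order is $1+\Theta(m^{-1/2})$. Global convergence and an $O(\epsilon^{-3/2})$ iteration bound are also established.
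\end{abstract}

\section{Introduction}

The subject of this paper is the two-block problem
\begin{equation}\label{P}
\min\ F(u):=f_1(u^1)+f_2(u^2)\quad{\rm s.t.}\quad u\in\cF:=\{u\mid Au=b,\ Gu\leqslant g\},
\end{equation}
where $u=(u^1,u^2)\in\R^{n_1}\times\R^{n_2}$, the functions $f_i$ are continuously differentiable, and $G$ has $p$ rows. A constraint row is \emph{local} if it involves only one block, and \emph{coupling} otherwise. There are at most $m\geqslant1$ coupling rows. This is the model of \cite{JCTY} in compact notation. In economic power dispatch, for instance, $m$ is the number of time periods and does not grow with the number of generators.

\subsection{ADMM and compressed Newton methods}

In splitting methods such as ADMM, the blocks exchange a few vectors of length $m$ per iteration, and the local rate is typically linear. Tsitsiklis and Luo \cite{TL} showed that minimizing a sum of two privately held convex functions of $m$ variables to accuracy $\epsilon$ takes $\Omega(m\log(1/\epsilon))$ bits. They also showed that a linearly convergent method nearly attains this bound in the smooth strongly convex case.

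Faster rates require curvature information. Quantized Newton methods with local linear rates are studied in \cite{ADA}. FedNL \cite{FedNL} learns Hessians from compressed corrections and is locally superlinear for strongly convex problems. Classical updates can also be run with vector messages. In dimension $m$, Broyden's method has R-order at least $2^{1/(2m)}$ \cite{Gay}. The secant method, with points in general position, has the guaranteed R-order $1+\Theta(m^{-1}\log m)$ \cite{OR}.

On the negative side, Arjevani and Shamir \cite{AS} proved a bound of $\Omega(m^2)$ bits for one-round methods, and bounds on the number of rounds for a structured class of methods. Vempala, Wang and Woodruff \cite{VWW} bounded the total number of bits needed for linear systems and related problems. We know of no earlier lower bound that relates the number of bits to the order of convergence.

\subsection{Distributed SQO method}

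The PFD-SQO method of Jian, Chen, Tang and Yin \cite{JCTY} solves one quadratic optimization (QO) subproblem per block and keeps the inequality constraints satisfied. Its main results \cite[Theorems 4.4 and 4.5]{JCTY} are Q-superlinear and Q-quadratic rates, subject to three restrictions.

First, the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition are assumed. Second, the undecomposed QO is solved whenever the multipliers of the two blocks disagree too much, and this may happen in every iteration. Third, there must be no equality constraint.

The third restriction cannot be dropped for that method. Consider $\min\{(x^2+y^2)/2\mid x+y=0\}$ with penalty parameter $\beta$, and start from $x_0=y_0=t\neq0$ and $\lambda_0=(1+\beta)t$. The augmented Lagrangian then equals $-t^2$. By \cite[Lemma 3.1]{JCTY} it decreases to the objective value at any primal-dual accumulation point, so no such point exists.

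Other decomposition methods obtain fast rates by exchanging matrices. Bi-level ALADIN \cite{EJHF} condenses the coordination problem by Schur complements. It is locally quadratically convergent under LICQ, strict complementarity and a second-order condition. The barrier decomposition of \cite{LLWW} has global guarantees, and is superlinear under standard nondegeneracy assumptions. These works leave open whether matrices must be exchanged, and which order is possible with less communication.

\subsection{Contributions}

We propose a feasible distributed SQO (FD-SQO) method for \eqref{P}. Let $e_k=\|u_k-u_*\|$ be the error of its $k$-th iterate, and let $B_k$ be the number of bits exchanged before $u_k$ is formed.

$\bullet$ All three restrictions above are removed. Every iterate lies in $\cF$, and every subproblem has the size of one block or size $O(m)$. With exact messages, the Q-superlinear and Q-quadratic rates hold under the ordinary second-order sufficient condition (Theorem \ref{thm:Q}).

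$\bullet$ With finite messages, the method attains any prescribed R-order $\rho\in(1,2]$ with
\[
B_k\leqslant\big(2m+(1-1/\rho)\,m(m+1)+o(1)\big)\log(1/e_k)
\]
(Theorem \ref{thm:bits}). A budget of one $m$-vector at the current precision per iteration gives the order $1+\Theta(m^{-1/2})$. For large $m$ this exceeds the Broyden and secant orders quoted above.

$\bullet$ These bounds are optimal up to constant factors. We exhibit a class of convex QO problems on almost all of which every method with $r$ messages per iteration satisfies
\[
\log(1/e_k)\leqslant\min\Big\{\frac{10r}{m^2}\sum_{j\leqslant k}B_j,\ \frac{7B_k}{m}\Big\}+O(k^2)
\]
(Theorem \ref{thm:low}). The resulting trade-off, Theorem \ref{thm:main}, is our main result.

$\bullet$ The method is globally convergent without a constraint qualification. If the Hessian is Lipschitz continuous, it finds an $\epsilon$-KKT point in $O(\epsilon^{-3/2})$ iterations (Theorems \ref{thm:glob} and \ref{thm:comp}).

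Several ingredients are known. Block elimination is used as in \cite{EJHF}, and active constraints are identified as in \cite{FFK}. Corrections to a shared Hessian estimate are transmitted as in \cite{ADA,FedNL}. The barrier safeguard and its exponent $3/2$ follow \cite{HLY,OW,HL}; we adapt it to two blocks and finite messages. The new points are the precision schedule that yields the optimal trade-off and, above all, the matching lower bound.

Section 2 constructs the method. Section 3 treats its global behaviour and Section 4 its rates. Section 5 proves the lower bound.

{\bf Notations}: $\|\cdot\|$ is the Euclidean or spectral norm, and $\log=\log_2$. The slack of the row $G_j$ is $s_j(u)=g_j-G_ju$. For an index set $I$, put
\[
\cM_I=\{u\mid Au=b,\ G_Iu=g_I\},\qquad \cT_I=\{d\mid Ad=0,\ G_Id=0\}.
\]
For a symmetric matrix $S$, $S\succ\eta$ means that all its eigenvalues exceed $\eta$. A sequence has \emph{R-order at least} $\rho>1$ if $e_k\to0$ and $\liminf_k(\log(1/e_k))^{1/k}\geqslant\rho$.

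\section{Algorithm design}

We first fix the model. The constraints and the starting point are known to both blocks, while $f_i$ is known only to block $i$. Local computation is exact and unrestricted. The blocks alternately send binary messages, each from a prefix-free code that may depend on the earlier messages. The messages and the iterates $u_k^i$ of block $i$ are measurable functions of $f_i$ and the earlier messages. An iteration consists of $r$ messages, some of which may be empty, and $B_k$ counts both directions. An integer $a$ can be sent in $\log(1+|a|)+O(\log\log(4+|a|))$ bits \cite{Elias}.

\begin{assumption}\label{A1}
The rows satisfy $\|G_j\|\leqslant1$, and a point $y_0$ with $Ay_0=b$ and $Gy_0<g$ is given.
\end{assumption}

This does not restrict the nonempty polyhedron $\cF$. One moves into $Au=b$ the inequalities that are tight on all of $\cF$, and takes a relative interior point. This is done once, by linear programming, and does not involve the objective.

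\subsection{Splitting a QO subproblem with finite messages}

Let $\cT=\cT_I$, and let $K$ be a matrix of coupling rows that includes those defining $\cT$. Let $V_i$ be the space of $d\in\cT$ that are supported on block $i$ and satisfy $Kd=0$. Choose orthonormal bases $Z_i$ of $V_i$, and $W$ of the orthogonal complement of $V_1\oplus V_2$ in $\cT$. Every $d\in\cT$ has the form
\[
d=Z_1v_1+Z_2v_2+Ww,\qquad\|d\|^2=\|v_1\|^2+\|v_2\|^2+\|w\|^2 .
\]
Here $d^i$ depends only on $(v_i,w)$, and $Kd$ depends only on $w$.

On $\cT$, the map $d\mapsto(K(d^1,0),K(0,d^2))$ has kernel $V_1\oplus V_2$. Hence $\dim w\leqslant2m$. If $K$ consists exactly of the coupling rows defining $\cT$, the two components sum to zero, and $\dim w\leqslant m$. The bases depend only on the constraints, and are obtained from null spaces of block size and of size $O(m)$.

Let $Q(d)=Q_1(v_1,w)+Q_2(v_2,w)$, where $Q_i$ is a quadratic function known to block $i$ and $Q_i(0)=0$. For tolerances $\eta_1,\eta_2\geqslant0$, the routine ${\rm Split}(Q;\eta_1,\eta_2)$ is as follows.

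\begin{enumerate}
\item[(S1)] If $\nabla^2_{v_iv_i}Q_i\succ\eta_2$ fails for some $i$, the first such block announces this. It takes a unit vector $v_i$ with curvature at most $\eta_2$ and nonpositive slope. The output is $d=Z_iv_i$.
\item[(S2)] Otherwise each block solves its own QO with $w$ as a parameter:
\[
\min_{v_i}Q_i(v_i,w)={\rm const}+\gamma_i^\top w+\tfrac12w^\top S_iw .
\]
Let $\tilde\gamma_i,\tilde S_i$ be predictors known to both blocks; they are zero unless specified. Block $i$ rounds the entries of $\gamma_i-\tilde\gamma_i$ to the nearest multiples of $\eta_1/(2m)$, and the upper triangle of $S_i-\tilde S_i$ to the nearest multiples of $\eta_2/(2m)$. It sends the corresponding integers. Adding back the predictors gives common estimates $\hat\gamma_i,\hat S_i$. Put $\hat\gamma=\hat\gamma_1+\hat\gamma_2$ and $\hat S=\hat S_1+\hat S_2$.
\item[(S3)] If $\hat S\succ\eta_2$, take $w=-\hat S^{-1}\hat\gamma$ and the minimizers $v_i(w)$ from (S2). This output is called \emph{regular}. Otherwise take, by a common rule, a unit vector $w$ with $w^\top\hat Sw\leqslant\eta_2$ and $\hat\gamma^\top w\leqslant0$, and put $v_i=v_i(w)-v_i(0)$.
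\end{enumerate}
Zero tolerances mean that real numbers are sent exactly. This is allowed only in the ``exact mode'' below.

\begin{lemma}\label{lem:split}
Let $\Pi$ be the orthogonal projector onto $\cT$, and let $d$ be the output of ${\rm Split}$.

{\bf(i)} $Q(td)\leqslant\eta_1\|td\|+\eta_2\|td\|^2$ for all $t\in[0,1]$.

{\bf(ii)} If $d$ is regular, then $\|\Pi\nabla Q(d)\|\leqslant\eta_1+\eta_2\|d\|$. Otherwise $\|d\|\geqslant1$.

{\bf(iii)} If $\nabla^2Q\succ2\eta_2$ on $\cT$, then $d$ is regular.
\end{lemma}

\begin{proof}
If the routine ends in (S1), then (i) and (ii) are immediate. Otherwise put $\xi=\hat\gamma-\gamma_1-\gamma_2$ and $\Xi=\hat S-S_1-S_2$. Since $\dim w\leqslant2m$, we have $\|\xi\|\leqslant\eta_1$ and $\|\Xi\|\leqslant\eta_2$. Let $\hat Q=Q+\xi^\top w+\frac12w^\top\Xi w$.

A regular $d$ minimizes the strictly convex function $\hat Q$ on $\cT$. Thus $\Pi\nabla\hat Q(d)=0$, and $\hat Q(td)\leqslant0$ for $t\in[0,1]$. In the remaining case $\|d\|\geqslant\|w\|=1$ and
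$\hat Q(td)=t\hat\gamma^\top w+\frac12t^2w^\top\hat Sw\leqslant\frac12\eta_2\|td\|^2$. This proves (i) and (ii).

Under the hypothesis of (iii), the diagonal blocks $\nabla^2_{v_iv_i}Q_i$ and the Schur complement $S_1+S_2$ are all $\succ2\eta_2$. Hence $\hat S\succ\eta_2$.
\end{proof}

\subsection{The barrier safeguard}

Put $c_0=2^{-10}$. The safeguard maintains a point $y$ with $Ay=b$ and $Gy<g$, a parameter $\tau\in(0,\frac12]$, and a radius $R\in(0,c_0]$. Define
\[
\varphi(y)=-\sum_j\ln s_j(y),\qquad\psi=\frac F\tau+\varphi,\qquad
\|d\|_y^2=\sum_j\Big(\frac{G_jd}{s_j(y)}\Big)^2+\tau^{-2/3}\|d\|^2 .
\]
Here we take $\cT=\ker A$ and let $K$ contain all coupling rows. The slacks of these rows then change only through $w$, so both blocks know them. We assign their terms to block 1. In this way $\|d\|_y^2=N_1(d)^2+N_2(d)^2$, where block $i$ can evaluate $N_i$.

Let $H(y)={\rm diag}(H_1(y),H_2(y))$ be symmetric, for instance $0$ or $\nabla^2F(y)$. One \emph{pass} of the safeguard has three parts.

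\begin{enumerate}
\item[(B1)] Compute $\hat d={\rm Split}(Q;c_0,c_0)$ for
\[
Q(d)=\nabla\psi(y)^\top d+\tfrac12d^\top\big(H(y)/\tau+\nabla^2\varphi(y)\big)d+\|d\|_y^2/(8R).
\]
\item[(B2)] Block $i$ sends the least integer $l_i\geqslant0$ with $2^{-l_i}N_i(\hat d)\leqslant R/2$. Put $l=\max\{l_1,l_2\}$ and $d=2^{-l}\hat d$.
\item[(B3)] Each block reports whether
\begin{equation}\label{test}
\begin{aligned}
|f_i(y^i+d^i)-f_i(y^i)-\nabla f_i(y^i)^\top d^i-\tfrac12(d^i)^\top H_i(y)d^i|&\leqslant c_0\tau R/2,\\
\|\nabla f_i(y^i+d^i)-\nabla f_i(y^i)-H_i(y)d^i\|&\leqslant c_0\tau^{2/3}/2 .
\end{aligned}
\end{equation}
If a test fails, halve $R$; the pass is \emph{null}. Otherwise replace $y$ by $y+d$; the pass is \emph{damped} if $l\geqslant1$ and \emph{full} if $l=0$. After a full pass, halve $\tau$.
\end{enumerate}

\begin{lemma}\label{lem:pass}
Let $y,\tau,R$ be the values at the start of a pass. Then $\|d\|_y\leqslant R$ and $G(y+d)<g$.

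{\bf(i)} In a damped pass, $\psi(y+d)\leqslant\psi(y)-4c_0R$.

{\bf(ii)} In a full pass, $z=y+d$ satisfies $\psi(z)\leqslant\psi(y)+1$, and there are $\lambda$ and $\mu$ with
\begin{equation}\label{kkt}
\|\nabla F(z)+A^\top\lambda+G^\top\mu\|\leqslant\tau^{2/3},\qquad\tau/2\leqslant\mu_js_j(z)\leqslant2\tau\quad\forall j .
\end{equation}
\end{lemma}

\begin{proof}
By (B2), $\|d\|\leqslant\|d\|_y\leqslant R$. So the numbers $a_j=G_jd/s_j(y)$ satisfy $\sum_ja_j^2\leqslant R^2$, and $s_j(y+d)=(1-a_j)s_j(y)>0$. For $|a|\leqslant\frac12$,
\begin{equation}\label{logrem}
|\ln(1-a)+a+a^2/2|\leqslant|a|^3,\qquad|(1-a)^{-1}-1-a|\leqslant2a^2 .
\end{equation}
Lemma \ref{lem:split}(i) gives $Q(d)\leqslant2c_0R$. If \eqref{test} holds, it follows that
\[
\psi(y+d)-\psi(y)\leqslant Q(d)-\frac{\|d\|_y^2}{8R}+c_0R+R^3\leqslant4c_0R-\frac{\|d\|_y^2}{8R}.
\]
In a damped pass $\|d\|_y>R/4$, and $R/128=8c_0R$. This proves (i) and the first claim of (ii).

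In a full pass $\|\hat d\|<1$, so $\hat d$ is regular. For $v\in\ker A$ we have $\|v\|\leqslant\tau^{1/3}\|v\|_y$ and $\|v\|_y\leqslant(1+R)\|v\|_z$. Lemma \ref{lem:split}(ii), \eqref{test} and \eqref{logrem} therefore give
\[
|\nabla\psi(z)^\top v|\leqslant\big(2c_0+\tfrac14+c_0+2R^2\big)\|v\|_y\leqslant\tfrac12\|v\|_z ,
\]
where the term $\frac14$ comes from the last term of $Q$. Let $\bar v\in\ker A$ represent the functional $-\nabla\psi(z)$ on $\ker A$ in the inner product of $\|\cdot\|_z$. Then $\|\bar v\|_z\leqslant\frac12$. With
\[
\mu_j=\frac{\tau}{s_j(z)}\Big(1+\frac{G_j\bar v}{s_j(z)}\Big),
\]
the vector $\nabla F(z)+G^\top\mu+\tau^{1/3}\bar v$ is orthogonal to $\ker A$. Since $|G_j\bar v|\leqslant s_j(z)/2$ and $\|\bar v\|\leqslant\tau^{1/3}$, we obtain \eqref{kkt}.
\end{proof}

\subsection{The FD-SQO method}

The point $z$ produced by the latest full pass is called the \emph{anchor}. It supplies a working set $I$ and a radius $\zeta$. A point $u$ is \emph{admissible} if $u\in\cM_I$ and $\|u^i-z^i\|\leqslant\zeta$ for $i=1,2$. Algorithm 1 takes SQO steps on $\cM_I$ as long as they stay admissible.

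The precision of the messages is chosen as follows. Suppose that the error is about $\varepsilon$ and the target is $\varepsilon^\rho$. The $m$ reduced gradient entries are then needed to accuracy $\varepsilon^\rho$. The $m(m+1)/2$ Schur complement entries are needed only to accuracy $\varepsilon^{\rho-1}$. The predictors ensure that digits already sent are not sent again.

\begin{algorithm}[ht]
\caption{(FD-SQO method)}
\begin{description}
\item[Step 0 (Initialization)] Choose an order $\rho\in(1,2]$ or the \emph{exact mode}. Set $y=z=u_0=y_0$, $\tau=\frac12$, $R=c_0$, $\zeta=\tau^{1/4}$ and $k=0$. The index set $J$ is undefined.

\item[Step 1 (Safeguard)] Perform one pass (B1)--(B3). If it is full, set $z=y$ and $\zeta=\tau^{1/4}$, using the new values of $y$ and $\tau$. Put $I=\{j\mid s_j(z)\leqslant2\zeta\}$. If $J$ is undefined or $J\neq I$, go to Step 3.

\item[Step 2 (SQO step)] Choose a symmetric block diagonal matrix $H_k$. On $\cT_I$, with $K$ consisting of its coupling rows, compute
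\[
d_k={\rm Split}\big(\nabla F(u_k)^\top d+\tfrac12d^\top H_kd;\ \bar\zeta\varepsilon_k^{\rho},\ \bar\zeta\varepsilon_k^{\rho-1}\big).
\]
If $u_k$ came from Step 2, use the predictors $\tilde\gamma_i=\hat\gamma_i+\hat S_iw$ and $\tilde S_i=\hat S_i$ formed from the data of that step. Accept $d_k$ if it is regular, $u_k+d_k$ is admissible, and $\|d_k^i\|\leqslant\varepsilon_k$ for $i=1,2$. In the exact mode, use zero tolerances and ignore $\varepsilon_k$. If $d_k$ is accepted, set $u_{k+1}=u_k+d_k$ and $\varepsilon_{k+1}=\varepsilon_k^\rho$, and go to Step 4.

\item[Step 3 (Reset)] If $\cM_I\neq\emptyset$, compute $\tilde u\in\cM_I$ within distance $\zeta^2$ of the projection of $z$ onto $\cM_I$. If $\tilde u$ is admissible, set $u_{k+1}=\tilde u$, $J=I$ and $\varepsilon_{k+1}=\bar\zeta=\zeta$. In all other cases set $u_{k+1}=z$ and make $J$ undefined.

\item[Step 4 (Update)] Set $k:=k+1$ and go to Step 1.
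\end{description}
\end{algorithm}

In Step 3, use the coordinates of Step 2 around a common base point of $\cM_I$. Block $i$ knows the coordinate $v_i$ of the projection. The coordinate $w$ is a sum of two block terms, each of which is sent with error at most $\zeta^2/2$. Steps 1, 2 and 3 need at most three, two and two exchanges, respectively. Thus Algorithm 1 fits the model with $r=14$.

\begin{remark}\label{rem:feas}
An admissible point $u$ satisfies $s_j(u)\geqslant s_j(z)-2\zeta>0$ for $j\notin I$. Hence all iterates belong to $\cF$. Moreover $\|u_{k+1}-z\|\leqslant2\zeta$ in every iteration.
\end{remark}

\section{Global convergence and iterative complexity}

Let $y_k$ and $\tau_k$ be the values of $y$ and $\tau$ at the start of iteration $k$.

\begin{assumption}\label{A2}
The sequences $\{y_k\}$ and $\{H(y_k)\}$ are bounded.
\end{assumption}

The first requirement is automatic if $\cF$ is bounded. Nothing is assumed about multipliers. Under Assumption \ref{A2}, $\varphi_{\rm low}=\inf_k\varphi(y_k)$ is finite, and the potential
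\[
\Phi_k=F(y_k)+\tau_k(\varphi(y_k)-\varphi_{\rm low})\geqslant F(y_k)
\]
is bounded below. Halving $\tau$ does not increase it. By Lemma \ref{lem:pass},
\begin{equation}\label{pot}
\Phi_{k+1}-\Phi_k\leqslant
\begin{cases}0&\text{in a null pass},\\-4c_0\tau_kR&\text{in a damped pass},\\\tau_k&\text{in a full pass}.\end{cases}
\end{equation}
In particular, the increases from iteration $k$ onwards add up to at most $2\tau_k$.

\begin{theorem}\label{thm:glob}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. Then $\tau_k\to0$, the sequence $\{u_k\}$ is bounded, and each of its accumulation points is a KKT point of \eqref{P}.
\end{theorem}

\begin{proof}
Suppose that there are only finitely many full passes, so that $\tau$ is eventually constant. The gradients are uniformly continuous on bounded sets, $H(y_k)$ is bounded, and $\|d\|\leqslant R$. Hence the left sides of \eqref{test} are $o(R)$ and $o(1)$ as $R\to0$, uniformly in $k$. There are thus finitely many null passes. All later passes are damped with a fixed $R$, so $\Phi_k\to-\infty$ by \eqref{pot}. This is a contradiction, and therefore $\tau_k\to0$ and $\zeta\to0$.

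By \eqref{kkt}, an anchor $z$ produced with parameter $\tau$ satisfies
\begin{equation}\label{vi}
\nabla F(z)^\top(z-u)+\sum_j\mu_js_j(u)\leqslant\tau^{2/3}\|z-u\|+2p\tau\qquad\forall u\in\cF .
\end{equation}
By Remark \ref{rem:feas}, $\{u_k\}$ is bounded and has the same accumulation points as the anchors. For such a point $u_*$, \eqref{vi} gives $\nabla F(u_*)^\top(u-u_*)\geqslant0$ for all $u\in\cF$. Since $\cF$ is a polyhedron, this is equivalent to the KKT conditions.
\end{proof}

Call $u\in\cF$ an \emph{$\epsilon$-KKT point} if there are $\lambda$ and $\mu\geqslant0$ with $\|\nabla F(u)+A^\top\lambda+G^\top\mu\|\leqslant\epsilon$ and $\mu_js_j(u)\leqslant2\epsilon^{3/2}$ for all $j$. This measure differs from the one in the $O(\epsilon^{-2})$ bound of \cite[Theorem 3.2]{JCTY}, which consists of the step length and the equality residual.

\begin{theorem}\label{thm:comp}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. Suppose also that, for some $L>0$ and $\nu\in[0,1]$,
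\[
\|\nabla f_i(y^i+d^i)-\nabla f_i(y^i)-H_i(y)d^i\|\leqslant L\|d\|^{1+\nu}\qquad(y,\ y+d\in\cF,\ i=1,2).
\]
Then for $\epsilon\in(0,1]$, an anchor that is an $\epsilon$-KKT point appears within $O(\epsilon^{-(2+\nu)/(1+\nu)})$ iterations. This is $O(\epsilon^{-3/2})$ if $H=\nabla^2F$ is Lipschitz continuous, and $O(\epsilon^{-2})$ if $\nabla F$ is Lipschitz continuous and $H$ is bounded.
\end{theorem}

\begin{proof}
Since $\|d\|\leqslant\tau^{1/3}R$, both tests \eqref{test} hold when $L(\tau^{1/3}R)^{1+\nu}\leqslant c_0\tau^{2/3}/2$; for the first test, integrate along $d$. As $\tau$ never increases, it follows that $R\geqslant c\,\tau^{(1-\nu)/(3+3\nu)}$ throughout, for a constant $c>0$.

By \eqref{kkt}, the first full pass with $\tau\leqslant\epsilon^{3/2}$ yields an $\epsilon$-KKT point. Until then $\tau\geqslant\epsilon^{3/2}/2$. So there are $O(\log(2/\epsilon))$ null and full passes, and each damped pass lowers $\Phi_k$ by at least a constant times $\epsilon^{(2+\nu)/(1+\nu)}$. The bound follows from \eqref{pot}.
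\end{proof}

\section{Superlinear and quadratic rates of convergence}

\begin{assumption}\label{A3}
The sequence $\{u_k\}$ has an accumulation point $u_*$ near which $F$ is twice continuously differentiable. Moreover $d^\top\nabla^2F(u_*)d>0$ for every $d\neq0$ in the tangent cone of $\cF$ at $u_*$ with $\nabla F(u_*)^\top d=0$.
\end{assumption}

This is weaker than the strong second-order condition in \cite{JCTY}, and it allows dependent and weakly active constraints. Let $I_*=\{j\mid s_j(u_*)=0\}$, and let $\Pi$ be the orthogonal projector onto $\cT_*=\cT_{I_*}$. By Theorem \ref{thm:glob}, $\Pi\nabla F(u_*)=0$. Hence $\nabla^2F(u_*)$ is positive definite on $\cT_*$.

\begin{lemma}\label{lem:id}
Suppose that Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. Then $u_k\to u_*$. For all large $k$, the anchor satisfies $\|z-u_*\|=O(\zeta^2)$, and $I=I_*$.
\end{lemma}

\begin{proof}
We first claim that there are $c,\delta>0$ such that
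\begin{equation}\label{growth}
\nabla F(u)^\top(u-u_*)\geqslant c\|u-u_*\|^2\qquad\text{for }u\in\cF,\ \|u-u_*\|\leqslant\delta .
\end{equation}
Otherwise there are feasible points $u_*+t_ld_l$, with $t_l\downarrow0$ and unit vectors $d_l\to d$, such that
\[
\nabla F(u_*)^\top d_l/t_l+d^\top\nabla^2F(u_*)d\leqslant o(1).
\]
The first term is nonnegative. So $\nabla F(u_*)^\top d=0$ and $d^\top\nabla^2F(u_*)d\leqslant0$, contrary to Assumption \ref{A3}. Integrating \eqref{growth} along segments gives $F(u)\geqslant F(u_*)+\frac c2\|u-u_*\|^2$ on the same set.

Taking $u=y_0$ in \eqref{vi} shows that the multipliers $\mu$ of the anchors are bounded. By \eqref{kkt}, $1/s_j(z)=O(1/\tau)$, so $\tau(\varphi(z)-\varphi_{\rm low})\to0$. Along the anchors that tend to $u_*$, the potential therefore tends to $F(u_*)$. Now \eqref{pot} gives $\limsup_kF(y_k)\leqslant F(u_*)$.

It follows that $y_k$ eventually avoids the shell $\delta/2\leqslant\|y-u_*\|\leqslant\delta$. Its steps tend to zero and it accumulates at $u_*$, so it eventually stays in the inner ball. Then \eqref{growth} and \eqref{vi} with $u=u_*$ give
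\[
c\|z-u_*\|^2\leqslant\tau^{2/3}\|z-u_*\|+2p\tau,\qquad\tau=2\zeta^4 .
\]
Thus $\|z-u_*\|=O(\zeta^2)$. The other claims follow from the definition of $I$ and Remark \ref{rem:feas}.
\end{proof}

Since $u_*\in\cM_{I_*}$ and projections are nonexpansive, every sufficiently late reset produces an admissible point, with
\begin{equation}\label{reset}
e_{k+1}\leqslant\|z-u_*\|+\zeta^2=O(\zeta^2).
\end{equation}

\begin{lemma}\label{lem:newton}
In addition, suppose that $H_k\succ c>0$ on $\cT_*$ for all large $k$. If $k$ is large and Step 2 is executed with tolerances $\eta_1$ and $\eta_2\leqslant c/2$, then $d_k$ is regular, $\|d_k\|=O(e_k+\eta_1)$, and
\[
\|u_k+d_k-u_*\|=O\big(\eta_1+\eta_2\|d_k\|+\|\Pi(H_k-\nabla^2F(u_k))d_k\|\big)+o(e_k).
\]
If $\nabla^2F$ is Lipschitz continuous near $u_*$, then $o(e_k)$ can be replaced by $O(e_k^2)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:split}, $d_k$ is regular and $\|\Pi(\nabla F(u_k)+H_kd_k)\|\leqslant\eta_1+\eta_2\|d_k\|$. Hence $\frac c2\|d_k\|\leqslant\|\Pi\nabla F(u_k)\|+\eta_1=O(e_k+\eta_1)$. Next,
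\begin{align*}
\Pi\nabla^2F(u_k)(u_k+d_k-u_*)={}&\Pi\big[\nabla^2F(u_k)(u_k-u_*)-\nabla F(u_k)+\nabla F(u_*)\big]\\
&+\Pi(\nabla F(u_k)+H_kd_k)+\Pi(\nabla^2F(u_k)-H_k)d_k .
\end{align*}
The bracket is $o(e_k)$, and $O(e_k^2)$ in the Lipschitz case. Finally, $u_k+d_k-u_*$ lies in $\cT_*$, on which $\nabla^2F(u_k)$ is uniformly positive definite for large $k$.
\end{proof}

The next theorem extends \cite[Theorems 4.4 and 4.5]{JCTY} to the whole of problem \eqref{P}.

\begin{theorem}\label{thm:Q}
Run Algorithm 1 in the exact mode, and suppose that Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. Suppose that $H_k\succ c>0$ on $\cT_*$ for large $k$, and that the directions of Step 2 satisfy
\begin{equation}\label{DM}
\|\Pi(H_k-\nabla^2F(u_k))d_k\|=o(\|d_k\|).
\end{equation}
Then $e_{k+1}=o(e_k)$. If $\nabla^2F$ is Lipschitz continuous near $u_*$ and the left side of \eqref{DM} is $O(\|d_k\|^2)$, then $e_{k+1}=O(e_k^2)$. All conditions on $H_k$ hold for $H_k=\nabla^2F(u_k)$.
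\end{theorem}

\begin{proof}
By Lemma \ref{lem:newton}, every late trial step is regular and $\|u_k+d_k-u_*\|=o(e_k)$, or $O(e_k^2)$ under the stronger hypotheses. It remains to show that there are finitely many resets.

After a late reset, \eqref{reset} holds. Each subsequent trial step at least halves the error, whereas $\zeta^2$ shrinks by a factor of at most $\sqrt2$ per iteration. So all subsequent trial points are within $O(\zeta^2)$ of $u_*$, and hence of the anchor. They are admissible, and no further reset occurs.
\end{proof}

We now turn to finite messages.

\begin{theorem}\label{thm:bits}
Run Algorithm 1 with order $\rho\in(1,2]$ and $H_k=\nabla^2F(u_k)$, and put $\sigma=1-1/\rho$. Suppose that Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, and that $\nabla^2F$ is Lipschitz continuous near $u_*$. Then $e_k=O(2^{-a\rho^k})$ for some $a>0$, and
\begin{align}
B_k-B_{k-1}&\leqslant\big(2\sigma m+\sigma^2m(m+1)+o(1)\big)\log(1/e_k),\label{up1}\\
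B_k&\leqslant\big(2m+\sigma m(m+1)+o(1)\big)\log(1/e_k).\label{up2}
\end{align}
\end{theorem}

\begin{proof}
First, we show that a sufficiently late reset is the last one. At such a reset $\bar\zeta$ is small. We prove by induction that all later steps are accepted and that
\begin{equation}\label{ind}
e_k\leqslant\bar\zeta^{1/2}\varepsilon_k .
\end{equation}
Immediately after the reset, \eqref{ind} follows from \eqref{reset}. Assume it for some $k$. Lemma \ref{lem:newton}, with $\eta_1=\bar\zeta\varepsilon_k^\rho$ and $\eta_2=\bar\zeta\varepsilon_k^{\rho-1}$, gives $\|d_k\|=O(\bar\zeta^{1/2}\varepsilon_k)\leqslant\varepsilon_k$. Since $\rho\leqslant2$, it also gives
\[
\|u_k+d_k-u_*\|=O(\bar\zeta\varepsilon_k^\rho+\bar\zeta\varepsilon_k^2)\leqslant\bar\zeta^{1/2}\varepsilon_k^\rho .
\]
The implied constants do not depend on the reset.

In each iteration $\varepsilon_k$ is multiplied by at most $\bar\zeta^{\rho-1}\leqslant\frac12$, and $\zeta$ by at least $2^{-1/4}$. Hence $\varepsilon_k^\rho\leqslant\zeta$, and
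$\|u_k+d_k-z\|\leqslant\bar\zeta^{1/2}\zeta+O(\zeta^2)\leqslant\zeta$.
So the step is accepted, which completes the induction. There are therefore finitely many resets.

After the last reset, whether it is late or not, $\bar\zeta<1$ is fixed and $b_k:=\log(1/\varepsilon_k)=a\rho^k$ for some $a>0$. The acceptance test gives $\|d_k\|\leqslant2\varepsilon_k$. Thus $e_k\leqslant\sum_{j\geqslant k}\|d_j\|=O(\varepsilon_k)$, which is the asserted rate.

Second, we count the bits of Step 2 for large $k$. Write $\gamma_{i,k}$, $S_{i,k}$ and $w_k$ for the quantities in iteration $k$. In the coordinates $(v_i,w)$, let $f_i$ have gradient $(g_v,g_w)$ and Hessian blocks $H_{vv},H_{vw},H_{wv},H_{ww}$. Then
\[
\gamma_i=g_w-H_{wv}H_{vv}^{-1}g_v,\qquad S_i=H_{ww}-H_{wv}H_{vv}^{-1}H_{vw},
\]
and $H_{vv}^{-1}$ is bounded near $u_*$. At the end of step $k-1$, the gradient of the quadratic model of $f_i$ equals $(0,\gamma_{i,k-1}+S_{i,k-1}w_{k-1})$. The true gradient differs from it by $O(\varepsilon_{k-1}^2)$. Therefore
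\[
\gamma_{i,k}=\gamma_{i,k-1}+S_{i,k-1}w_{k-1}+O(\varepsilon_{k-1}^2),\qquad S_{i,k}=S_{i,k-1}+O(\varepsilon_{k-1}).
\]
Adding the rounding errors of iteration $k-1$, and using $\|w_{k-1}\|\leqslant2\varepsilon_{k-1}$, we get
\[
\gamma_{i,k}-\tilde\gamma_{i,k}=O(\varepsilon_{k-1}^\rho)=O(\varepsilon_k),\qquad S_{i,k}-\tilde S_{i,k}=O(\varepsilon_{k-1}^{\rho-1}).
\]
The meshes in iteration $k$ are fixed multiples of $\varepsilon_{k+1}$ and $\varepsilon_k^{\rho-1}$. So a vector entry costs at most $b_{k+1}-b_k+O(k)=\sigma b_{k+1}+O(k)$ bits. A matrix entry costs at most $(\rho-1)(b_k-b_{k-1})+O(k)=\sigma^2b_{k+1}+O(k)$ bits. Each block sends at most $m$ vector entries and $m(m+1)/2$ matrix entries.

Third, consider Step 1. In one pass, $\tau$, $R$ and each $s_j(y)$ decrease by a factor of at most 2. So the coefficients in (B1) are at most $2^{O(k)}$. Only matrices $\succ c_0$ are inverted, so the transmitted integers are also at most $2^{O(k)}$. The pass therefore costs $O(k)$ bits.

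Altogether,
\[
B_{k+1}-B_k\leqslant\big(2\sigma m+\sigma^2m(m+1)\big)b_{k+1}+O(k).
\]
We have $\sum_{j\leqslant k}b_j\leqslant b_k/\sigma$, $k^2=o(b_k)$ and $b_k\leqslant\log(1/e_k)+O(1)$. This gives \eqref{up1} and \eqref{up2}.
\end{proof}

\section{Optimality of the rates}

In this section the method is arbitrary within the model of Section 2. It need not be feasible or of SQO type, and it may be designed for the examples below. We treat deterministic methods. Randomized ones are covered by fixing the random seed and applying Fubini's theorem.

\subsection{A class of quadratic examples}

Let $m\geqslant2$ and $q=\lfloor m/2\rfloor$, and write $u^i=(x^i,y^i)\in\R^q\times\R^q$. Block $i$ holds $P_i=(M_i,c_i)\in\R^{q\times q}\times\R^q$. With $\mathbf 1$ the vector of ones, consider
\begin{equation}\label{hard}
\min\ \sum_{i=1}^2\Big(\tfrac12\|y^i-M_ix^i-c_i\|^2+(-1)^i\,\mathbf 1^\top u^i\Big)\quad{\rm s.t.}\quad u^1\leqslant u^2,\quad-\mathbf 1\leqslant u^1,u^2\leqslant\mathbf 1 .
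\end{equation}
The data $P_1$ and $P_2$ range over the cubes of side $1/(4q)$ centred at $({\rm Id},0)$ and $(-{\rm Id},0)$. Sets of instances are measured by the uniform probability on the product of these cubes.

The singular values of $M_1-M_2$ lie in $[\frac74,\frac94]$, and $\|c_i\|\leqslant\frac18$. So there is a unique point $(X,Y)$ with
\[
Y=M_1X+c_1=M_2X+c_2 ,
\]
and it satisfies $\|X\|\leqslant\frac17$ and $\|Y\|<1$. The objective of \eqref{hard} is nonnegative on the feasible set. It vanishes only at $u_*^1=u_*^2=(X,Y)$.

At $u_*$ the bounds are inactive and all coupling multipliers equal 1. LICQ, strict complementarity and the strong second-order condition hold. Thus \eqref{hard} lies in the class covered by the rate theorems of \cite{JCTY}, and Theorem \ref{thm:bits} applies to it as well. Everything below remains true if $u^1\leqslant u^2$ is replaced by $u^1=u^2$.

\subsection{The lower bound}

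The proof rests on two facts. A block learns nothing from its own message. Moreover, after $B$ bits neither block can know much more than $B/q$ bits more about $X$ than the other.

We write $h$ for differential entropy and $\mathcal I$ for mutual information, both in nats, and use their standard properties \cite{CT}. The first lemma is an entropy analogue of the determinant inequalities in \cite{Drury,Gressman}.

\begin{lemma}\label{lem:det}
Let $X_0,\dots,X_q$ be independent copies of a random vector in $\R^q$ with a bounded density supported in a set of diameter at most 1. Put $\Delta=|\det(X_1-X_0,\dots,X_q-X_0)|$. Then
\[
\frac q{q+1}\,\E\ln\Delta\geqslant h(X_0)-q\ln(8q(q+1)).
\]
\end{lemma}

\begin{proof}
Hadamard's inequality gives $\Delta\leqslant1$. The number $\Lambda=-\E\ln\Delta\geqslant0$ is finite, because the logarithm of the modulus of a nonzero polynomial is locally integrable.

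Take one more independent copy $X'$, and write $X'-X_0=\sum_{j=1}^q\alpha_j(X_j-X_0)$. By Cramer's rule, $|\alpha_j|=\Delta_j/\Delta$, where $\Delta_j$ has the same law as $\Delta$. Hence $\E\ln|\alpha_j|=0$ and $\E\big|\ln|\alpha_j|\big|\leqslant2\Lambda$.

For $t>0$, the function $\omega(\alpha)=\frac t4|\alpha|^{-1}\exp(-t|\ln|\alpha||)$ is a probability density on $\R$. A linear change of variables and Gibbs' inequality give
\begin{align*}
h(X_0)&=h(X'\mid X_0,\dots,X_q)=-\Lambda+h(\alpha\mid X_0,\dots,X_q)\\
&\leqslant-\Lambda-\sum_{j=1}^q\E\ln\omega(\alpha_j)\leqslant-\Lambda+q\ln(4/t)+2qt\Lambda .
\end{align*}
Take $t=1/(2q(q+1))$.
\end{proof}

The next proof recovers a $q$-plane from $q+1$ of its points. This device comes from the $k$-plane transform estimates of Drury \cite{Drury} and Christ \cite{Christ}. The accounting by messages is in the spirit of pointer chasing \cite{NW}.

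\begin{lemma}\label{lem:ent}
Let $\mathcal E$ be a set of instances of probability $\pi>0$. Suppose that on $\mathcal E$ the first $j$ messages have total length at most $L_j$, for $j=1,\dots,n$. Suppose also that on $\mathcal E$, after $n$ messages, block 1 holds an estimate of $X$ with error at most $\delta$. Then
\[
\log\frac1\delta\leqslant\min\Big\{\frac1{q(q+1)}\sum_{j=1}^nL_j,\ \frac{L_n}q\Big\}+(n+1)\Big(2\log\frac1\pi+8\log(2q)\Big).
\]
\end{lemma}

\begin{proof}
Let $(P_1,P_2)$ be uniformly distributed on $\mathcal E$, and put $\lambda=\ln(1/\pi)$. Let $T_j$ be the list of the first $j$ messages. It takes at most $2^{L_j}$ values. Define
\[
a_i(j)=h(X\mid P_i,T_j),
\]
the uncertainty of block $i$ after $j$ messages. The vectors $(P_1,P_2)$, $(P_i,X)$ and $(M_1,M_2,X,Y)$ have bounded densities with bounded supports. So their entropies and those of their marginals are finite, also conditionally on $T_j$.

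Let $h_0=-q(q+1)\ln(4q)$ be the entropy of the uniform law on one cube. Then $h(P_1,P_2)=2h_0-\lambda$ and $h(P_i)\leqslant h_0$. Hence $h(P_i)\geqslant h_0-\lambda$ and $\mathcal I(P_1;P_2)\leqslant\lambda$. If block 1 sends message $j$, then $T_j$ is a function of $(P_1,T_{j-1})$. In that case
\[
\mathcal I(P_1;P_2\mid T_j)\leqslant\mathcal I(P_1,T_j;P_2\mid T_{j-1})=\mathcal I(P_1;P_2\mid T_{j-1}),
\]
and the same holds if block 2 sends it. Consequently
\begin{equation}\label{E0}
\mathcal I(P_1;P_2\mid T_j)\leqslant\lambda,\qquad h(P_i\mid T_j)\geqslant h_0-\lambda-L_j\ln2 .
\end{equation}
Fix $j$, and abbreviate $T=T_j$ and $a_i=a_i(j)$.

First, we bound $h(X,Y\mid T)$ from above. The map $(M_i,c_i,X)\mapsto(M_i,X,Y)$ preserves volume, so
\[
h(M_i,X,Y\mid T)=h(P_i\mid T)+a_i .
\]
For fixed $M_1$ and $M_2$, the linear map $(X,Y)\mapsto(c_1,c_2)$ has Jacobian $|\det(M_1-M_2)|\leqslant\exp(q)$. Hence
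\[
h(M_1,M_2,X,Y\mid T)\geqslant h(P_1,P_2\mid T)-q .
\]
Substituting these relations into $\mathcal I(M_1;M_2\mid X,Y,T)\geqslant0$ and using \eqref{E0}, we obtain
\begin{equation}\label{E1}
h(X,Y\mid T)\leqslant a_1+a_2+\lambda+q .
\end{equation}

Second, we bound it from below. Given $(P_1,T)$, draw independent copies $X_0,\dots,X_q$ of $X$, and put $Y_l=M_1X_l+c_1$. Each $(X_l,Y_l,T)$ has the law of $(X,Y,T)$. For fixed $X_0,\dots,X_q$, the linear map $P_1\mapsto(Y_0,\dots,Y_q)$ acts separately on the $q$ rows of $(M_1,c_1)$, each time with Jacobian $\Delta$. By subadditivity,
\[
(q+1)\,h(X,Y\mid T)\geqslant h\big((X_l,Y_l)_{l=0}^q\mid T\big)=h(P_1\mid T)+(q+1)a_1+q\,\E\ln\Delta .
\]
For almost every value of $(P_1,T)$, the conditional density of $X$ is bounded, so Lemma \ref{lem:det} applies to it. Averaging shows that $\E\ln\Delta$ is finite and that
\begin{equation}\label{E2}
h(X,Y\mid T)\geqslant\frac{h(P_1\mid T)}{q+1}+2a_1-q\ln(8q(q+1)).
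\end{equation}

Put $D=2\lambda+8q\ln(2q)$, and note that $1+\ln(4q)+\ln(8q(q+1))\leqslant8\ln(2q)$. Combining \eqref{E0}--\eqref{E2}, and then exchanging the roles of the blocks, gives
\begin{equation}\label{balance}
|a_1(j)-a_2(j)|\leqslant\frac{L_j\ln2}{q+1}+D .
\end{equation}

Finally, we follow the messages. If block $i$ sends message $j$, then $a_i(j)=a_i(j-1)$. So this message lowers $\min\{a_1,a_2\}$ by at most the right side of \eqref{balance}. Initially,
\[
a_1(0)\geqslant h(X\mid P_1,M_2)\geqslant h(c_2\mid P_1,M_2)-q\geqslant-q\ln(4q)-\lambda-q\geqslant q\ln2-D,
\]
and likewise for $a_2(0)$. At the end, $X$ lies in a cube of side $2\delta$ determined by $(P_1,T_n)$, so $a_1(n)\leqslant q\ln(2\delta)$. Hence
\[
q\ln\frac1\delta\leqslant\frac{\ln2}{q+1}\sum_{j=1}^nL_j+(n+1)D .
\]
We also have $a_1(n)\geqslant a_1(0)-L_n\ln2$, which gives $q\ln(1/\delta)\leqslant L_n\ln2+D$. Divide both inequalities by $q\ln2$.
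\end{proof}

Since $\mathcal E$ is arbitrary, the lemma yields a bound for individual instances, in terms of their own message lengths.

\begin{theorem}\label{thm:low}
Let $m\geqslant2$, and consider any method with $r$ messages per iteration. For almost every instance of \eqref{hard} and all sufficiently large $k$,
\begin{equation}\label{low}
\log(1/e_k)\leqslant\min\Big\{\frac{10r}{m^2}\sum_{j=1}^kB_j,\ \frac{7B_k}m\Big\}+Ck^2,
\end{equation}
where $C$ depends only on $m$ and $r$.
\end{theorem}

\begin{proof}
Fix $k$ and integers $0\leqslant\ell_1\leqslant\dots\leqslant\ell_k$. Let $\mathcal E_{k,\ell}$ be the set of instances on which $\lceil\log(1+B_j)\rceil=\ell_j$ for all $j\leqslant k$, and
\[
\log\frac1{e_k}>\min\Big\{\frac r{q(q+1)}\sum_{j=1}^k2^{\ell_j},\ \frac{2^{\ell_k}}q\Big\}+(rk+1)\big(4(k+\ell_k)+8\log(2q)\big).
\]
Apply Lemma \ref{lem:ent} with $n=rk$ and with $\log(1/\delta)$ equal to the right side. It shows that $\mathcal E_{k,\ell}$ has probability at most $4^{-(k+\ell_k)}$. For given $k$ and $\ell_k$, there are at most $2^{k+\ell_k}$ nondecreasing sequences $\ell$. The probabilities are therefore summable. By the Borel--Cantelli lemma, almost every instance belongs to only finitely many of these sets.

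Now $2^{\ell_j}\leqslant2(1+B_j)$, $q(q+1)\geqslant2m^2/9$ and $q\geqslant m/3$. So for almost every instance and all large $k$,
\[
\log(1/e_k)\leqslant\min\Big\{\frac{9r}{m^2}\sum_{j=1}^kB_j,\ \frac{6B_k}m\Big\}+O\big(k^2+k\log(1+B_k)\big).
\]
For every $t>0$ we have $k\log(1+B_k)\leqslant2k\sqrt{B_k}\leqslant tB_k+k^2/t$. A small $t$, depending on $m$ and $r$, gives \eqref{low}.
\end{proof}

For a convergent run, define
\[
\beta=\limsup_{k\to\infty}\frac{B_k}{\log(1/e_k)},\qquad\kappa=\limsup_{k\to\infty}\frac{B_k-B_{k-1}}{\log(1/e_k)} .
\]
Thus $\beta$ is the number of bits sent per bit of accuracy. The quantity $\kappa$ is the traffic of one iteration, measured in numbers written at the current precision.

\begin{theorem}\label{thm:main}
Let $m\geqslant2$, $\rho\in(1,2]$ and $\sigma=1-1/\rho$.

{\bf(i)} Under the hypotheses of Theorem \ref{thm:bits}, Algorithm 1 has feasible iterates and R-order at least $\rho$, with
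\[
\beta\leqslant2m+\sigma m(m+1),\qquad\kappa\leqslant2\sigma m+\sigma^2m(m+1).
\]

{\bf(ii)} Consider any method with $r$ messages per iteration. On almost every instance of \eqref{hard} on which it converges to $u_*$ with R-order at least $\rho$,
\[
\beta\geqslant\max\Big\{\frac m7,\ \frac{\sigma m^2}{10r}\Big\},\qquad\kappa\geqslant\frac{\sigma^2m^2}{10r}.
\]
\end{theorem}

\begin{proof}
Part (i) is Theorem \ref{thm:bits} together with Remark \ref{rem:feas}.

For (ii), fix an instance satisfying \eqref{low}, and put $b_k=\log(1/e_k)$. The R-order gives $b_k>0$ from some index $k_0$ on, and $k^2=o(b_k)$. The second term of \eqref{low} then yields $\beta\geqslant m/7$. Put $\Sigma_k=\sum_{j=k_0}^kb_j$ and $U_k=\sum_{j=k_0}^k\Sigma_j$.

Suppose that $10r\beta/m^2<t<\sigma$. By \eqref{low}, $\Sigma_k-\Sigma_{k-1}=b_k\leqslant t\Sigma_k$ for large $k$. Hence $b_k\leqslant\Sigma_k=O((1-t)^{-k})$. This contradicts the R-order, because $(1-t)^{-1}<\rho$.

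Suppose next that $10r\kappa/m^2<t^2$ with $0<t<\sigma$. Since $B_k\leqslant(\kappa+o(1))\Sigma_k$, \eqref{low} gives $b_k\leqslant t^2U_k$ for large $k$. Then $V_k=\Sigma_k+tU_k$ satisfies
\[
V_k-V_{k-1}=b_k+t\Sigma_k\leqslant tV_k .
\]
Again $b_k\leqslant V_k=O((1-t)^{-k})$, a contradiction.
\end{proof}

\begin{remark}
Fix $r\geqslant14$, and impose a budget $\kappa\leqslant\bar\kappa$ with $1\leqslant\bar\kappa\leqslant m^2$. Part (i) attains $\sigma=\sqrt{\bar\kappa}/(3m)$, and part (ii) excludes $\sigma>\sqrt{10r\bar\kappa}/m$. The best order in $(1,2]$ is therefore
\[
\rho=1+\Theta\big(\sqrt{\bar\kappa}/m\big).
\]
The split iteration of \cite{JCTY} exchanges $O(m)$ numbers. If each is written with $O(\log(1/e_k))$ bits, then no iteration of this kind has order above $1+O(m^{-1/2})$ on the class \eqref{hard}. So for large $m$, a quadratic rate requires an exchange of matrix size, even when there is no equality constraint.
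\end{remark}

\section{Conclusions and Perspectives}

A feasible distributed SQO method can converge superlinearly and quadratically under general linear constraints, without LICQ and without the undecomposed subproblem. The order $\rho\in(1,2]$ costs $\Theta(m+(\rho-1)m^2)$ bits per bit of accuracy, and no method with a bounded number of messages per iteration does better.

These statements are asymptotic. The $o(1)$ terms depend on the problem, the rates with finite messages are R-rates, and the constraints are known to both blocks. We have not tested the method numerically. The following questions remain open.

(i) Find the exact constants in Theorem \ref{thm:main}.

(ii) Determine the trade-off for many blocks on a network, and for nonlinear coupling constraints.

(iii) Obtain matching bounds at moderate accuracy, including the dependence on the condition number.

\begin{thebibliography}{99}
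\bibitem{ADA} F. Alimisis, P. Davies, D. Alistarh, Communication-efficient distributed optimization with quantized preconditioners, ICML, 2021.
\bibitem{AS} Y. Arjevani, O. Shamir, Communication complexity of distributed convex learning and optimization, NIPS, 2015.
\bibitem{Christ} M. Christ, Estimates for the $k$-plane transform, Indiana Univ. Math. J. 33 (1984).
\bibitem{CT} T. M. Cover, J. A. Thomas, Elements of Information Theory, 2nd ed., Wiley, 2006.
\bibitem{Drury} S. W. Drury, Generalizations of Riesz potentials and $L^p$ estimates for certain $k$-plane transforms, Illinois J. Math. 28 (1984).
\bibitem{Elias} P. Elias, Universal codeword sets and representations of the integers, IEEE Trans. Inform. Theory 21 (1975).
\bibitem{EJHF} A. Engelmann, Y. Jiang, B. Houska, T. Faulwasser, Decomposition of non-convex optimization via bi-level distributed ALADIN, arXiv:1903.11280.
\bibitem{FFK} F. Facchinei, A. Fischer, C. Kanzow, On the accurate identification of active constraints, SIAM J. Optim. 9 (1998).
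\bibitem{Gay} D. M. Gay, Some convergence properties of Broyden's method, SIAM J. Numer. Anal. 16 (1979).
\bibitem{Gressman} P. T. Gressman, On multilinear determinant functionals, Proc. Amer. Math. Soc. 139 (2011).
\bibitem{HLY} G. Haeser, H. Liu, Y. Ye, Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary, Math. Program. 178 (2019).
\bibitem{HL} C. He, Z. Lu, A Newton-CG based barrier method for finding a second-order stationary point of nonconvex conic optimization with complexity guarantees, arXiv:2207.05697.
\bibitem{JCTY} J. Jian, W. Chen, C. Tang, J. Yin, A partially feasible distributed SQO method for two-block general linearly constrained smooth optimization, arXiv preprint, September 2023.
\bibitem{LLWW} Y. Lou, X. Luo, A. W\"achter, E. Wei, A decomposition framework for nonlinear nonconvex two-stage optimization, arXiv:2501.11700.
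\bibitem{NW} N. Nisan, A. Wigderson, Rounds in communication complexity revisited, SIAM J. Comput. 22 (1993).
\bibitem{OW} M. O'Neill, S. J. Wright, A log-barrier Newton-CG method for bound constrained optimization with complexity guarantees, arXiv:1904.03563.
\bibitem{OR} J. M. Ortega, W. C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, 1970.
\bibitem{FedNL} M. Safaryan, R. Islamov, X. Qian, P. Richt\'arik, FedNL: making Newton-type methods applicable to federated learning, ICML, 2022.
\bibitem{TL} J. N. Tsitsiklis, Z.-Q. Luo, Communication complexity of convex optimization, J. Complexity 3 (1987).
\bibitem{VWW} S. S. Vempala, R. Wang, D. P. Woodruff, The communication complexity of optimization, SODA, 2020.
\end{thebibliography}

\end{document}
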